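# Optimal Regret for Online Stochastic Convex Programming in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Devanur proved that online convex programming in random order admits average regret $(Z+L)\,O(\sqrt{C/T})$ and constraint violation $O(\sqrt{C/T})$. Here $L$ is a Lipschitz constant, $Z$ is a known bound on the optimal dual variable, and $C$ depends on the norm. We determine the optimal $C$ for every norm and every compact convex domain. It is given by a classical Rademacher average, and it can be bounded where online learning gives no useful guarantee. At any fixed confidence level we remove $Z$ entirely, with no logarithmic loss in $T$. In expectation we replace it by a $\sqrt{\log Z}$ term in the violation, which is necessary. For all symmetric norms on the cube, fast primal-dual algorithms attain the same bounds.

## 1 Introduction

An ad server assigns each impression as it arrives, but it is judged on totals such as revenue, delivery and the mix of users that each advertiser receives. Agrawal and Devanur [1] modelled such tasks as *online stochastic convex programming*. Each request is a set of vectors, and the algorithm picks one vector from each. The average of the picks should lie in a convex set and maximize a concave function.

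For requests in random order, their main theorem bounds the expected regret by $(Z+L)\,O(\sqrt{C/T})$ and the expected violation by $O(\sqrt{C/T})$. It has $C=d\log d$ for the Euclidean norm and $C=\log d$ for $L_\infty$. Three questions remain.

The first concerns $Z$, the rate at which the optimum grows when the constraint is relaxed. It can be arbitrarily large, and estimating it costs logarithmic factors in [1]. The second concerns $C$. The bound of [1] contains the regret of an adversarial online learning problem, although the input is not adversarial. The third, raised in [1], is whether the extra $\sqrt{\log T}$ in the high probability bounds can be removed. We answer all three.

Our main technique is to average a primal algorithm over subsamples. To serve a request, we solve the offline problem on that request together with a *random half* of a pool of earlier requests. Given this half, the other half of the pool and the future requests are samples from the same fixed population. Only sums of independent vectors then need to be controlled.

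Our contributions are the following.

1. We give matching upper and lower bounds at every confidence level, for every norm and domain. They do not involve $Z$.
2. We determine the tradeoff between expected regret, expected violation and $Z$. The algorithm does not know $Z$.
3. For symmetric norms on the cube, we attain this tradeoff with one linear optimization per request. The high probability bound takes $O(\log T)$ of them.

### 1.1 Other Related Work

Solving a sample problem that contains the current request is due to Kesselheim, Radke, Tönnis and Vöcking [15], for packing LPs. Averaging over resampled data is Breiman's bagging [6]. Our use of it was suggested by the noise-operator argument of Ivanisvili, van Handel and Volberg [13]. The reduction to feasibility through a level set of the objective is mentioned in [1], whose appendix also compares sample and population optima through fixed primal and dual solutions.

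Gupta and Molinaro [11] avoid the $\sqrt{\log T}$ factor for online LPs. Load balancing has been studied for $L_p$ norms in random order [17] and for symmetric norms in adversarial order [14]. Balseiro, Lu and Mirrokni [4] analyze dual mirror descent under budget constraints. For general constraints and i.i.d. input, Chiefari et al. [9] obtain total violation $\tilde O(\sqrt T)$ divided by the Slater margin.

Several recent papers dispense with bounds on dual variables in other models. For online convex optimization with i.i.d. constraints, Yu, Lee and Lee [21] obtain total regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$, building on [20]. AmaniHamedani and Walton [3] obtain average errors $O(\sqrt{\log T/T})$ for smooth objectives and constraints in vector-payoff games. With noisy constraint values, Aggarwal [2] shows by a two-point test that total regret $O(\sqrt T)$ forces violation $\Omega(\sqrt{T\log T})$. Our lower bound for $Z$ uses the same kind of test. A gap between expected and high probability guarantees is also known in parameter-free stochastic optimization [7].

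Our fast algorithm combines Neely's drift-plus-penalty method [19] with the potential $e^{x^2}$ from parameter-free learning [8, 16].

### 1.2 Organization

Section 2 states the problem and the results, and Section 3 collects probabilistic tools. Section 4 treats feasibility and Section 5 the general problem. Section 6 gives the fast algorithm, whose high probability version is in Appendix A. Section 7 proves the lower bounds.

## 2 Problem definition and main results

**Definition 1 (Online stochastic convex programming).** We are given a norm on $\mathbb R^d$, a compact convex set $V$ of diameter $D>0$, a closed convex set $S\subseteq V$, a concave $L$-Lipschitz function $f$ on $V$ with $L>0$, and a horizon $T$. At step $t$ a nonempty compact set $A_t\subseteq V$ arrives, and we irrevocably pick $v_t\in A_t$. With $\bar v=\frac1T\sum_t v_t$, the aim is to maximize $f(\bar v)$ subject to $\bar v\in S$.

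The setting of [1] is $V=[0,1]^d$.

### 2.1 Stochastic Input Models

We work in the random permutation (RP) model: unknown sets $X_1,\dots,X_T$ arrive in uniformly random order. An i.i.d. input has this form once we condition on its multiset of requests.

### 2.2 Benchmarks

For $I\subseteq[T]$ let $K_I=\frac1{|I|}\sum_{i\in I}\operatorname{conv}X_i$, and let $K=K_{[T]}$. Instances are assumed feasible, meaning $K\cap S\neq\emptyset$. Define
$$\mathrm{OPT}^r=\max\{f(x):x\in K,\ \operatorname{dist}(x,S)\le r\},\qquad \mathrm{OPT}=\mathrm{OPT}^0 .$$
This fractional optimum is at least the integral one. The two coincide in our lower bounds.

Let $Z\in[0,\infty]$ be the least number with $\mathrm{OPT}^r\le \mathrm{OPT}+Zr$ for all $r>0$. Comparing $y\in S$ with its nearest point in $K$, and with an optimal point, gives
$$f(y)-\mathrm{OPT}\le\min\{(Z+L)\operatorname{dist}(y,K),\ LD\}.\tag{1}$$
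The first term is omitted if $Z=\infty$. We write $S_u=\{y\in S:f(y)\ge u\}$.

### 2.3 Performance Measures

As in [1],
$$\text{avg-regret}_1=\mathrm{OPT}-f(\bar v),\qquad \text{avg-regret}_2=\operatorname{dist}(\bar v,S).$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.4 Main Results

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, and put
$$\rho(n)=\max_{z_1,\dots,z_n\in V-V}\mathbb E\Big\|\sum_{i=1}^n\epsilon_iz_i\Big\|,\qquad C=\frac{\rho(T)^2}{T}.$$
On the cube, $C\le d$ for the Euclidean norm and $C\le2\log(2d)$ for $L_\infty$.

**Theorem 2.1.** *For every norm and every $V$, Algorithm 2 has the following guarantees in the RP model, without knowledge of $Z$.*

*(a) Given $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\text{avg-regret}_1\le L\varepsilon,\qquad \text{avg-regret}_2\le\varepsilon,\qquad \varepsilon=O\Big(\sqrt{\tfrac{C+D^2\log(1/\delta)}{T}}\Big).$$

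*(b) Given $\Lambda\ge LD$, and writing $\ell=\log\big(1+\min\{Z,L\sqrt T\}\,D/\Lambda\big)$,*
$$\mathbb E[\text{avg-regret}_1]\le O\Big(\tfrac{\Lambda+L\sqrt C}{\sqrt T}\Big),\qquad \mathbb E[\text{avg-regret}_2]\le O\Big(\sqrt{\tfrac{C+D^2\ell}{T}}\Big).$$

We always have $D\le2\sqrt C$ (Lemma 3.1). If $Z$ is known, the choice $\Lambda=(Z+L)D$ therefore recovers the theorem of [1], with the optimal $C$ and with $ZD$ in place of $Z\sqrt C$. The choice $\Lambda=LD$ removes $Z$ from the regret.

Algorithm 2 solves a convex program at each step. On the cube this can be avoided. Call a norm *symmetric* if it is invariant under permutations and sign changes of coordinates, and define
$$\Gamma=\max\Big\{\|x\|:\ \tfrac1d\textstyle\sum_je^{x_j^2}\le e\Big\}.$$

**Theorem 2.2.** *Let $V=[0,1]^d$. With $\Gamma^2$ in place of $C$, the bounds of Theorem 2.1(b) can be achieved with one linear optimization over each $A_t$, and those of Theorem 2.1(a) with $O(\log T)$. No request is stored.*

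*We have $\Gamma^2=d$ for the Euclidean norm and $\Gamma^2\le\log(ed)$ for $L_\infty$. For every symmetric norm, $\Gamma^2=O(C)$ when $T\ge\log(ed)$.*

For the lower bounds, fix a line through two points of $V$ at distance $D$. Let $D'$ be the largest distance from a point of $V$ to this line.

**Theorem 2.3.** *Fix any norm, any $V$, any $T\ge8$ and any randomized online algorithm.*

*(a) Let $e^{-T}\le\delta\le1/16$. For some $\varepsilon=\Omega\big(\sqrt{(C+D^2\log(1/\delta))/T}\big)$, there is an instance with $\Pr(\text{avg-regret}_2\ge\varepsilon)>\delta$, and an instance with $\Pr(\text{avg-regret}_1\ge L\varepsilon)>\delta$. Both have $Z=0$.*

*(b) Let $\Lambda\ge LD$ and $0<\bar Z\le L\sqrt T\,D'/D$. Suppose that $\mathbb E[\text{avg-regret}_1]\le\Lambda/\sqrt T$ on all instances with $Z=0$. Then on some instance with $Z\le\bar Z$,*
$$\mathbb E[\text{avg-regret}_2]=\Omega\Big(\sqrt{\tfrac{C+D^2\log(1+\bar ZD/\Lambda)}{T}}\Big).$$

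For a symmetric norm on the cube with $d\ge2$, a vertex with $\lfloor d/2\rfloor$ ones is at distance at least $D/6$ from the main diagonal. In that case part (b) matches Theorem 2.1(b) for the whole range of $Z$. It also shows that the guarantee of [1] cannot hold for an algorithm that knows nothing about $Z$.

**Matching a distribution.** Let $V$ consist of the nondecreasing vectors in $[0,1]^d$, with the $L_\infty$ norm. This models matching a target distribution in Kolmogorov distance. The coordinates of a signed sum of vertices of $V$ are partial sums of one random walk. Doob's inequality therefore gives $\rho(T)\le4\sqrt T$, so $C\le16$ for every $d$. In contrast, online learning of $d$ thresholds has regret $\Omega(\sqrt{T\min\{T,\log d\}})$ [5], which is linear in $T$ for large $d$.

## 3 Preliminaries

### 3.1 Rademacher averages

Let $\Sigma_1,\dots,\Sigma_k$ be independent copies of $\Sigma=\sum_i\epsilon_iz_i$. In their sum the coefficients of the $z_i$ are independent and symmetric. By Khintchine's inequality, each has expected magnitude at least $\sqrt{k/2}$. Jensen's inequality over the magnitudes gives
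$$\mathbb E\|\Sigma_1+\dots+\Sigma_k\|\ge\sqrt{k/2}\;\mathbb E\|\Sigma\|.\tag{2}$$

**Lemma 3.1.** *For $n\le T$ we have $\rho(n)\le2\sqrt{Cn}$. In particular $D=\rho(1)\le2\sqrt C$.*

*Proof.* Repeat each of $n$ maximizing vectors $k=\lfloor T/n\rfloor\ge T/(2n)$ times, pad with zeros, and apply (2). ∎

### 3.2 Concentration

For a random variable $Y$ and $a>0$, write $Y\preceq a$ if
$$\mathbb Ee^{sY}\le\exp\big(sa\sqrt C+(saD)^2/4\big)\quad\text{for all }s\ge0.$$
Letting $s\to0$, and using Chernoff's bound, we get
$$\mathbb EY\le a\sqrt C,\qquad \Pr\big(Y>a(\sqrt C+D\sqrt\kappa)\big)\le e^{-\kappa}\quad(\kappa\ge 0).\tag{3}$$
By Hölder's inequality, $Y\preceq a$ and $Y'\preceq a'$ imply $Y+Y'\preceq a+a'$, whatever their dependence. By Jensen's inequality, the relation is preserved by conditional expectation.

**Lemma 3.2.** *Let $n\le T$. Let $Y_1,\dots,Y_n\in V$ be independent, or be sampled without replacement from a fixed finite family in $V$. Then $\|\sum_i(Y_i-\mathbb EY_i)\|\preceq2\sqrt n$.*

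*Proof.* In the independent case, symmetrization bounds the expected norm by $\rho(n)$. Changing one $Y_i$ changes the norm by at most $D$. The bounded differences inequality then bounds its moment generating function by $\exp(s\rho(n)+s^2nD^2/8)$, and Lemma 3.1 applies.

For the second case, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. This is [12, Theorem 4]; see [10] for vectors. ∎

**Lemma 3.3.** *Fix $G\subseteq[T]$ and a nonempty compact convex set $S'$. If $I$ is a uniform $n$-subset of $G$, then*
$$|\operatorname{dist}(K_I,S')-\operatorname{dist}(K_G,S')|\preceq4/\sqrt n.$$

*Proof.* Write $\bar x_I$ for the average of a family $(x_i)$ over $I$. Choose $x_i\in\operatorname{conv}X_i$ so that $\bar x_G$ is a point of $K_G$ nearest to $S'$. Then
$$\operatorname{dist}(K_I,S')\le\operatorname{dist}(K_G,S')+\|\bar x_I-\bar x_G\|.$$

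By separation, some $\theta$ of dual norm at most 1 satisfies $\min_{y\in S'}\theta\cdot y-\max_{x\in K_G}\theta\cdot x=\operatorname{dist}(K_G,S')$. Let $x_i'$ maximize $\theta\cdot x$ over $X_i$. Then
$$\operatorname{dist}(K_I,S')\ge\min_{y\in S'}\theta\cdot y-\theta\cdot\bar x'_I\ge\operatorname{dist}(K_G,S')-\|\bar x'_I-\bar x'_G\|.$$
Apply Lemma 3.2 to both families. ∎

## 4 Feasibility Problem

We first consider the case with no objective.

The first three requests are served arbitrarily, and the rest are divided into phases $m=1,2,4,\dots$ with $3m<T$. In phase $m$ we use the following sets of request indices:

- $F$ consists of the first $m$ arrivals, and $G=[T]\setminus F$.
- The *pool* $P$ consists of the next $2m$ arrivals.
- The *block* $B$ consists of the following $n=\min\{3m,T-3m\}$ arrivals.

The phase serves $B$, aiming at a nonempty compact convex target $S'$ that may depend on the first $m$ arrivals. In this section $S'=S$. Note that $\sum_m m\le 2T/3$ and $\sum_m\sqrt m\le2\sqrt T$.

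**Algorithm 1 (One phase with target $S'$).** For each arriving request $i\in B$, using fresh randomness:

1. Draw a uniform $m$-subset $J$ of $P$, and let $I=J\cup\{i\}$.
2. Give the requests of $I$, in uniformly shuffled order, to a fixed solver. It chooses a point in the convex hull of each request so that the average is as close to $S'$ as possible.
3. Play a random element of $X_i$ whose mean is the point chosen for $i$.

**Theorem 4.1.** *With target $S$ in every phase, $\operatorname{dist}(\bar v,S)\preceq80/\sqrt T$. In particular $\mathbb E[\text{avg-regret}_2]\le80\sqrt{C/T}$.*

*Proof.* Let $\bar v_B$ be the average played in a phase. Since $|G|\ge m$ and $\operatorname{dist}(K,S)=0$, Lemma 3.3 gives $\operatorname{dist}(K_G,S)\preceq4/\sqrt m$. Lemma 4.2 below then gives $n\operatorname{dist}(\bar v_B,S)\preceq37\sqrt m$. The first three steps contribute at most $3D\preceq6$. Sum over the phases, using convexity of the distance. ∎

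**Lemma 4.2.** *In phase $m$, $\ n\operatorname{dist}(\bar v_B,S')\le n\operatorname{dist}(K_G,S')+Y_m$, where $Y_m\preceq25\sqrt m$.*

*Proof.* Condition on the first $m$ arrivals, so that $G$ and $S'$ are fixed. For $i\in I\subseteq G$, let $a_i(I)$ be the point that the solver chooses for $i$, averaged over the shuffle. It does not depend on the arrival order. By convexity, $\bar a(I)=\frac1{|I|}\sum_{i\in I}a_i(I)$ satisfies
$$\operatorname{dist}(\bar a(I),S')=\operatorname{dist}(K_I,S').$$

Let $\mathbb E_J$ average over the $m$-subsets $J$ of $P$, and let $\mathbb E_I$ average over its $(m+1)$-subsets $I$. Given the arrival order, the played vectors are independent, and the one for request $i$ has mean $\mathbb E_J\,a_i(J\cup\{i\})$. Let $\Delta_1$ be their sum minus its conditional mean. Lemma 3.2 gives $\|\Delta_1\|\preceq2\sqrt n$.

Next,
$$\mathbb E_J\ \frac1m\sum_{i\in P\setminus J}a_i(J\cup\{i\})=\mathbb E_I\,\bar a(I),$$
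because both sides average $a_i(I)$ over all pairs $i\in I\subseteq P$ with $|I|=m+1$. Hence
$$\bar v_B=\frac{\Delta_1}n+\mathbb E_J\,\Delta_2(J)+\mathbb E_I\,\bar a(I),\tag{4}$$
where
$$\Delta_2(J)=\frac1n\sum_{i\in B}a_i(J\cup\{i\})-\frac1m\sum_{i\in P\setminus J}a_i(J\cup\{i\}).$$

Draw the arrival order and $J$ together, and condition on $J$. The vectors $a_i(J\cup\{i\})$, for $i\in G\setminus J$, now form a fixed family. Each of $B$ and $P\setminus J$ is a uniform sample from it. Centering both averages at the mean of the family, Lemma 3.2 gives $\|\Delta_2(J)\|\preceq2/\sqrt n+2/\sqrt m$. The same bound holds for $\mathbb E_J\|\Delta_2(J)\|$, which is its conditional expectation given the arrival order.

Likewise, a uniform $(m+1)$-subset of the random pool is a uniform $(m+1)$-subset of $G$. Convexity and Lemma 3.3 give
$$\operatorname{dist}(\mathbb E_I\bar a(I),S')\le\mathbb E_I\operatorname{dist}(K_I,S')\le\operatorname{dist}(K_G,S')+Y,\qquad Y\preceq4/\sqrt m.$$
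Substitute the three bounds in (4). Since $n\le3m$, we have $4\sqrt n+6n/\sqrt m\le25\sqrt m$. ∎

## 5 Online stochastic convex programming

We now use the requests in $F$ to choose a level $u$, and aim at $S_u$. In phase $m$ define
$$\gamma(\kappa)=\frac{4(\sqrt C+D\sqrt\kappa)}{\sqrt m},\qquad \chi(r)=\min\{\kappa\ge0:\gamma(\kappa)\ge r\}.$$
Any known upper bound on $C$ may be used throughout in place of $C$.

**Algorithm 2 (Online convex programming).** In phase $m$, choose $u$ by one of the following rules, and run Algorithm 1 with target $S_u$.

- *Rule (a).* Let $\kappa_m=\log(4T/(m\delta))$ and $u=\max\{f(y):y\in S,\ \operatorname{dist}(y,K_F)\le\gamma(\kappa_m)\}$. If no such $y$ exists, let $u=-\infty$.
- *Rule (b).* Let $\hat y\in S$ maximize $f(y)-\frac\Lambda{\sqrt m}\exp\big(\tfrac12\chi(\operatorname{dist}(y,K_F))\big)$, and let $u=f(\hat y)$.

A point close to $K_F$ need not be close to $K$. Its *level* does carry over, because the sets $S_u$ are nested.

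**Lemma 5.1.** *Let $G'$ be $G$ or $[T]$, and let $\kappa\ge0$. With probability at least $1-2e^{-\kappa}$, every $u$ with $\operatorname{dist}(K_F,S_u)\le\gamma(\kappa)$ satisfies $\operatorname{dist}(K_{G'},S_u)\le3\gamma(\kappa)$. Consequently, for any random $u$ with $S_u\ne\emptyset$,*
$$\mathbb E\operatorname{dist}(K_{G'},S_u)\le3\,\mathbb E\operatorname{dist}(K_F,S_u)+O(\sqrt{C/m}).$$

*Proof.* Write $\gamma=\gamma(\kappa)$, and consider the deterministic level
$$u^+=\max\{f(y):y\in S,\ \operatorname{dist}(y,K)\le2\gamma\}.$$
For $u>u^+$ we have $\operatorname{dist}(K,S_u)>2\gamma$. By Lemma 3.3 and (3), the event $\operatorname{dist}(K_F,S_u)\le\gamma$ has probability at most $e^{-\kappa}$. These events increase as $u$ decreases to $u^+$, so their union also has probability at most $e^{-\kappa}$.

With probability at least $1-e^{-\kappa}$ we also have $\operatorname{dist}(K_{G'},S_{u^+})\le3\gamma$. This covers all $u\le u^+$ and proves the first claim.

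For $s\ge\gamma(0)$ it follows that
$$\Pr(\operatorname{dist}(K_{G'},S_u)>3s)\le\Pr(\operatorname{dist}(K_F,S_u)>s)+2e^{-\chi(s)}.$$
Integrate over $s$, using $\int_{\gamma(0)}^\infty e^{-\chi(s)}ds=2D\sqrt{\pi/m}$. ∎

**Proof of Theorem 2.1(a).** By Lemma 3.3, $\operatorname{dist}(K_F,S_{\mathrm{OPT}})\le\gamma(\kappa_m)$ except with probability $e^{-\kappa_m}$. In that case $u\ge\mathrm{OPT}$. Lemma 5.1 then gives $\operatorname{dist}(K_G,S_u)\le3\gamma(\kappa_m)$, except with probability $2e^{-\kappa_m}$. These failure probabilities sum over the phases to at most $\delta/2$.

Outside these failures, $S_u\subseteq S_{\mathrm{OPT}}$ in every phase. Lemma 4.2 gives
$$T\operatorname{dist}(\bar v,S_{\mathrm{OPT}})\le3D+36\sum_m\sqrt m\,(\sqrt C+D\sqrt{\kappa_m})+\sum_mY_m.$$
Because $m$ doubles, $\sum_m\sqrt{m\kappa_m}=O(\sqrt{T\log(e/\delta)})$. Also $\sum_mY_m\preceq50\sqrt T$, and we apply (3) with $\kappa=\log(2/\delta)$. Thus $\operatorname{dist}(\bar v,S_{\mathrm{OPT}})\le\varepsilon$ with probability at least $1-\delta$. Both bounds follow. ∎

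**Remark 1.** The conclusion $\operatorname{dist}(\bar v,S_{\mathrm{OPT}})\le\varepsilon$ needs only that $f$ is continuous and quasi-concave.

The next calculation is used here and in Section 6.

**Lemma 5.2.** *Let $c\ge1$ be an absolute constant, $M\ge D/2$, $\Lambda\ge LD$, $\omega\ge1$ and $h=M+D\sqrt{\log\omega}$. Then $cLh-\Lambda\omega\le O(LM)$. If also*
$$\Lambda(\omega-c)\le\min\{c(Z+L)h,\ LD\sqrt T\},$$
*then $h=O(M+D\sqrt\ell)$.*

*Proof.* Since $\log\omega\le\omega$,
$$cLh-\Lambda\omega\le cLM+LD(c\sqrt\omega-\omega)\le cLM+c^2LD/4.$$
For the second claim, note that $h\le3M\sqrt\omega$. The hypothesis therefore gives both
$$\sqrt\omega\le5c\,(1+ZD/\Lambda)\,M/D\qquad\text{and}\qquad\omega\le c+LD\sqrt T/\Lambda.$$
Hence $\log\omega\le O(1)+2\log(2M/D)+2\ell=O(M^2/D^2+\ell)$. ∎

**Proof of Theorem 2.1(b).** Fix a phase, and put
$$r=\operatorname{dist}(\hat y,K_F),\qquad \omega=\mathbb Ee^{\chi(r)/2},\qquad h=\sqrt C+D\sqrt{\log\omega}.$$
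Let $r^*=\operatorname{dist}(K_F,S_{\mathrm{OPT}})$. Lemma 3.3 gives $\Pr(\chi(r^*)>s)\le e^{-s}$, so $\mathbb Ee^{\chi(r^*)/2}\le2$. Comparing $\hat y$ with a point of $S_{\mathrm{OPT}}$ nearest to $K_F$, we obtain
$$\sqrt m\,(\mathbb Eu-\mathrm{OPT})\ge\Lambda(\omega-2).\tag{5}$$

We have $\operatorname{dist}(K_F,S_u)\le r\le\gamma(\chi(r))$, and $\mathbb E\chi(r)\le2\log\omega$ by Jensen's inequality. By Lemma 5.1, both $\mathbb E\operatorname{dist}(K,S_u)$ and $\mathbb E\operatorname{dist}(K_G,S_u)$ are $O(h/\sqrt m)$.

Apply (1) to a point of $S_u$ nearest to $K$. Together with (5), this verifies the hypothesis of Lemma 5.2 with $M=\sqrt C$. So $h=O(\sqrt C+D\sqrt\ell)$, and Lemma 4.2 gives
$$n\,\mathbb E\operatorname{dist}(\bar v_B,S)\le O\big(\sqrt m\,(\sqrt C+D\sqrt\ell)\big).$$

For the objective, $f(\bar v_B)\ge u-L\operatorname{dist}(\bar v_B,S_u)$. By (5), Lemma 4.2 and the first part of Lemma 5.2,
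$$n\,\mathbb E[\mathrm{OPT}-f(\bar v_B)]\le\frac n{\sqrt m}\big(2\Lambda-\Lambda\omega+O(Lh)\big)+25L\sqrt{Cm}\le O\big(\sqrt m\,(\Lambda+L\sqrt C)\big).$$
Sum over the phases, using convexity of the distance and concavity of $f$. The first three steps add at most $3D$ and $3LD$ to the two sums. ∎

## 6 Fast algorithms on the cube

In this section $V=[0,1]^d$, so $D=\max_{\|x\|_\infty\le1}\|x\|\le\Gamma$. Define
$$\Phi(x)=\frac1d\sum_je^{x_j^2},\qquad\Psi=\log\Phi,\qquad H(x)=\frac1d\sum_jx_j^2e^{x_j^2}.$$
Both $\Phi$ and $\Psi$ are convex. Also $\nabla\Phi(x)\cdot x=2H(x)$ and $1\le\Phi\le1+H$.

We state the algorithm for any $n$ consecutive steps, with parameters $R\ge1$ and $\lambda>0$. Put
$$s_t=\frac R{\sqrt{n-t+1}},\qquad\sigma_0=2R\sqrt n,\qquad\sigma_t=\sigma_{t-1}+5s_t,\qquad\alpha_t=\frac{s_t}{\sigma_t}.$$
Then $\sigma_n\le12R\sqrt n$, $\ \sum_t\alpha_t\le1$ and $\sigma_t^{-2}\le\alpha_t/2$. The scale $\sigma_t$ grows fastest near the end, where sampling without replacement is most biased.

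**Algorithm 3 (Primal-dual).** Start with $Q_0=0$. For $t=1,\dots,n$:

1. Let $x_t=Q_{t-1}/\sigma_t$ and $p_t=\nabla\Phi(x_t)/\sigma_t$.
2. Play $v_t\in\arg\min_{v\in A_t}p_t\cdot v$.
3. Let $y_t\in\arg\max_{y\in S}\{f(y)+\lambda n\,p_t\cdot y\}$ and $Q_t=Q_{t-1}+v_t-y_t$.

Write $q_t=Q_t/\sigma_t$, and let $\bar y\in S$ be the average of the $y_t$.

**Lemma 6.1.** *For all $x,z\in\mathbb R^d$ we have $\|x\|\le\Gamma+D\sqrt{\Psi(x)}$, and*
$$\nabla\Phi(x)\cdot z\le2H(x)+\Phi(z),\qquad\nabla\Psi(x)\cdot z\le2H(x)/\Phi(x)+\Psi(z).$$

*Proof.* Let $r=\Psi(x)$, and clip the coordinates of $x$ to $[-\sqrt r,\sqrt r]$. The clipped vector has norm at most $D\sqrt r$. The remainder $x'$ has $x_j'^2\le(x_j^2-r)_+$. So $\Phi(x')\le1+e^{-r}\Phi(x)=2$, and $\|x'\|\le\Gamma$.

Next let $\pi_j$ be the probabilities proportional to $e^{x_j^2}$. By Jensen's inequality, $\sum_j\pi_j(z_j^2-x_j^2)\le\Psi(z)-\Psi(x)$. Therefore
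$$\nabla\Psi(x)\cdot z\le\sum_j\pi_j(x_j^2+z_j^2)\le2H(x)/\Phi(x)+\Psi(z)-\Psi(x).$$
This gives the inequality for $\Psi$. For $\Phi$, multiply by $\Phi(x)$ and use $\log a\le a$. ∎

**Lemma 6.2.** *For any increments $g_t=Q_t-Q_{t-1}\in[-1,1]^d$,*
$$\Phi(q_t)-\Phi(q_{t-1})\le\sigma_t^{-1}\nabla\Phi(x_t)\cdot g_t-5\alpha_tH(x_t)+\alpha_t,$$
$$\Psi(q_t)-\Psi(q_{t-1})\le\sigma_t^{-1}\nabla\Psi(x_t)\cdot g_t-6\alpha_tH(x_t)/\Phi(x_t)+\alpha_t.$$

*Proof.* The difference $a=q_{t,j}^2-x_{t,j}^2$ equals $2x_{t,j}g_{t,j}/\sigma_t+g_{t,j}^2/\sigma_t^2$, and $|a|\le2n/\sigma_t^2\le1$. Hence
$$e^a\le1+a+a^2\le1+2x_{t,j}g_{t,j}/\sigma_t+(8x_{t,j}^2+2)/\sigma_t^2.$$
Multiplying by $e^{x_{t,j}^2}$ and averaging over $j$ gives
$$\Phi(q_t)\le\Phi(x_t)+\sigma_t^{-1}\nabla\Phi(x_t)\cdot g_t+\alpha_t\big(4H(x_t)+\Phi(x_t)\big).$$
Since $q_{t-1}=(1+5s_t/\sigma_{t-1})x_t$, convexity gives
$$\Phi(q_{t-1})\ge\Phi(x_t)+10\alpha_tH(x_t),\qquad\Psi(q_{t-1})\ge\Psi(x_t)+10\alpha_tH(x_t)/\Phi(x_t).$$
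Use $\Phi\le1+H$ for the first claim, and $\log(1+a)\le a$ for the second. ∎

Fix $y^\circ\in S$ and $x^\circ=\frac1T\sum_ix_i^\circ\in K$, where $x_i^\circ\in\operatorname{conv}X_i$. Let $v_t^\circ$ be the vector $x_i^\circ$ of the request that arrives at step $t$. Steps 2 and 3 ensure that
$$p_t\cdot g_t\le\frac{f(y_t)-f(y^\circ)}{\lambda n}+p_t\cdot(v_t^\circ-y^\circ).\tag{6}$$

Let $b_t=\mathbb E[v_t^\circ\mid\text{indices of earlier arrivals}]-x^\circ$. This is a centered average over the remaining requests, which form a uniform subset of size at least $n-t+1$. Hoeffding's inequality gives $\Pr((b_{t,j}/s_t)^2>a)\le2e^{-2a}$. Integrating,
$$\mathbb E\,\Phi(b_t/s_t)\le3.\tag{7}$$

**Proof of Theorem 2.2.** The high probability bound is proved in Appendix A. For the expected bounds, run Algorithm 3 with $n=T$, $R=1$ and $\lambda=\Lambda/\sqrt T$. Let $x^\circ=y^\circ$ be an optimal solution. The price $p_t$ is determined by earlier arrivals, so Lemma 6.1 and (7) give
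$$\mathbb E[p_t\cdot(v_t^\circ-y^\circ)]=\alpha_t\,\mathbb E[\nabla\Phi(x_t)\cdot b_t/s_t]\le\alpha_t\big(2\,\mathbb EH(x_t)+3\big).$$
Sum Lemma 6.2 over $t$, using (6) and concavity of $f$. With $\omega=\mathbb E\Phi(q_T)$ we obtain
$$\sqrt T\,(\mathbb Ef(\bar y)-\mathrm{OPT})\ge\Lambda(\omega-5).\tag{8}$$

Let $h=\Gamma+D\sqrt{\log\omega}$. Since $\bar v-\bar y=\sigma_Tq_T/T$, Lemma 6.1 and Jensen's inequality give $\mathbb E\|\bar v-\bar y\|\le12h/\sqrt T$. As $\bar v\in K$, (1) and (8) verify the hypothesis of Lemma 5.2 with $M=\Gamma$. This bounds the violation. The same lemma gives
$$\sqrt T\,\mathbb E[\mathrm{OPT}-f(\bar v)]\le5\Lambda-\Lambda\omega+12Lh\le O(\Lambda+L\Gamma).$$

It remains to estimate $\Gamma$. Suppose that $\Phi(x)\le e$. By Jensen's inequality, $\|x\|_2^2\le d$, with equality at the all-ones vector. Also by Jensen's inequality, the $k$ largest magnitudes of $x$ have sum at most $k\sqrt{\log(ed/k)}$. The case $k=1$ settles $L_\infty$.

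For a symmetric norm, let $W$ have independent coordinates, each a sum of $T$ signs. Then $\mathbb E\|W\|\le\rho(T)$. There is an absolute $c\ge1$ with $\Pr(W_j\ge s\sqrt T/c)\ge e^{-cs^2}/c$ for $0\le s\le\sqrt T$ [18]. Take the maximum in each of $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. For $T\ge\log(ed)$, this shows that the $k$ largest magnitudes of $W$ have expected sum $\Omega(k\sqrt{T\log(ed/k)})$.

Let $W^*$ list the magnitudes of $W$ in decreasing order. A symmetric norm is monotone under domination of all these partial sums (Ky Fan's dominance theorem). Hence $\sqrt T\|x\|\le O(\|\mathbb EW^*\|)\le O(\rho(T))$. ∎

**Remark 2.** Step 3 optimizes over $f$ and $S$ jointly. To separate them, replace each option $v$ by $(v,v)$. Apply $f$ to the first copy and $S$ to the second, and use the larger of the two norms. This preserves $L,D,Z$ and, by Lemma 6.1, at most triples $\Gamma$. Step 3 then splits into the two subproblems used by the algorithm of [1].

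## 7 Lower bounds

**Lemma 7.1.** *Let $T\ge8$, $e^{-T}\le\delta\le1/16$, $N=\lfloor T/2\rfloor$ and $k=\lfloor\sqrt{T\log(1/\delta)/8}\rfloor$. Under $\Pr_0$ and $\Pr_1$, randomly order $T$ bits of which $N$ and $N+k$, respectively, are ones. Let $E$ be an event determined by the first $\lceil T/8\rceil$ bits and independent randomness. If $\Pr_0(E)\le\delta$, then $\Pr_1(E)\le1/2$.*

*Proof.* At each of these steps, the conditional probabilities $\pi_0,\pi_1$ of a one satisfy $\pi_0\in[1/4,3/4]$ and $|\pi_1-\pi_0|\le8k/(7T)$. The step adds at most
$$\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{7k^2}{T^2}$$
to the relative entropy of $\Pr_1$ with respect to $\Pr_0$. The total is at most $2k^2/T\le\frac14\log(1/\delta)$. By data processing,
$$\Pr\nolimits_1(E)\log(1/\delta)\le\tfrac14\log(1/\delta)+\log2\le\tfrac12\log(1/\delta).\qquad∎$$

We turn bits into requests as follows. Let $a,b\in V$ be the two points used to define $D'$, and let $v^*\in V$ be at distance $D'$ from their line. Put $e_1=b-a$ and $o=(a+b)/2$. Choose a linear functional $\varphi$ of dual norm $1/D$ with $\varphi(e_1)=1$, and put $e_2=v^*-a-\varphi(v^*-a)e_1$. Since $V$ has diameter $D$, we have $\varphi(v^*-a)\in[0,1]$. Therefore $o+se_1+s'e_2\in V$ for all $s,s'\in[0,1/4]$.

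Given $\eta\in[0,1]$, a request with bit $\xi$ consists of the two options
$$o+\frac{\xi+xk/T}8\,e_1+\frac{\eta x}4\,e_2,\qquad x\in\{0,1\}.$$
Let $\bar x$ be the average of the chosen values of $x$. Let $E$ be the event that $x=0$ in at least half of the first $\lceil T/8\rceil$ steps. On $E$ we have $\bar x\le15/16$, and off $E$ we have $\bar x\ge1/16$.

**Proof of Theorem 2.3(a).** We use $f=0$ and a single point $S=\{y\}$. Replacing these by $f(v)=-L\|v-y\|$ and $S=V$ gives the claim for the objective. In both cases $Z=0$. It suffices to obtain each of the two terms on some instance.

*The confidence term.* Take $\eta=0$ and $y=o+\frac{N+k}{8T}e_1$. With $N$ ones, feasibility means $\bar x=1$. With $N+k$ ones, it means $\bar x=0$. The violation is at least $Dk/(128T)$ on $E$ in the first instance, and off $E$ in the second. By Lemma 7.1, one of these events has probability greater than $\delta$. This gives $\Omega(D\sqrt{\log(1/\delta)/T})$, and finishes the proof if $\sqrt C\le200D$.

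*The Rademacher term.* Suppose that $\sqrt C>200D$. Let $z_i=a_i-b_i$, with $a_i,b_i\in V$, attain $\rho(T)$. Put $\Sigma=\sum_i\epsilon_iz_i$ and $\beta=\rho(T)/28$.

For independent copies of $\Sigma$, let $\mu_j=\mathbb E\|\Sigma_1+\dots+\Sigma_j\|$. By (2), $\mu_8\ge2\mu_1$. So some $1\le j\le7$ has $\mu_{j+1}-\mu_j\ge4\beta$. Define
$$\nu(x)=\mathbb E\|x+\Sigma_1+\dots+\Sigma_{j-1}\|,\qquad \mathcal W=\Big\{w\in\sum_i[-z_i,z_i]:\ \nu(w)\le\mu_j+\beta\Big\}.$$
The function $\nu$ is even, convex and 1-Lipschitz. The set $\mathcal W$ is symmetric and convex, and it contains $0$.

Let $c_i=(a_i+b_i)/2$, and let $y$ be the average of the $c_i$. Draw the signs at random and use the requests
$$X_i=\Big\{\tfrac12\big(c_i+\tfrac12\epsilon_iz_i\big)+\tfrac12\big(y-\tfrac1{2T}w\big):\ w\in\mathcal W\Big\}\subseteq V.$$
The instance is feasible if $\nu(\Sigma)\le\mu_j+\beta$, since one can then choose $w=\Sigma$ throughout. Extend the algorithm arbitrarily to infeasible inputs. If it chooses $w_1,\dots,w_T$, then
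$$\Delta:=4T(\bar v-y)=\Sigma-\frac1T\sum_tw_t.$$

Independently draw $\tau\sim\mathrm{Bin}(T,1/2)$, and call the last $\tau$ requests *late*. Their indices form a uniform subset of $[T]$. So $\Sigma^{\rm late}=\sum_{i\text{ late}}\epsilon_iz_i$ is such that $2\Sigma^{\rm late}$ has the law of $\Sigma_1+\Sigma_2$.

Run the algorithm again with the same order and coins, but with the late signs reversed. The resulting $\Delta'$ has the same law as $\Delta$. The two runs agree before the late requests. By symmetry and convexity of $\mathcal W$,
$$\Delta-\Delta'=2\Sigma^{\rm late}-\frac{2\tau}Tw\quad\text{for some }w\in\mathcal W.$$
Since $\|w\|\le TD$ and $\nu$ is 1-Lipschitz,
$$\|\Delta\|+\|\Delta'\|\ge\nu(2\Sigma^{\rm late})-\mu_j-\beta-|2\tau-T|D.\tag{9}$$

The variables $\nu(\Sigma)$, $\nu(2\Sigma^{\rm late})$ and $(2\tau-T)D$ have means $\mu_j$, $\mu_{j+1}$ and $0$. By the Efron–Stein inequality, their variances are at most $TD^2$, $2TD^2$ and $TD^2$. Also $TD^2/\beta^2<0.02$.

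By Chebyshev's inequality, the right side of (9) is at least $\beta$ with probability at least $0.94$. Hence $\Pr(\|\Delta\|\ge\beta/2)\ge0.47$. The instance is infeasible with probability at most $0.02$. So for some feasible choice of signs, the violation is at least $\beta/(8T)=\sqrt{C/T}/224$ with probability at least $0.45$. ∎

**Proof of Theorem 2.3(b).** Part (a) with $\delta=1/16$ gives $\Omega(\sqrt{C/T})$ in expectation. Now put $\delta=128\Lambda/(\bar ZD)$. If $\delta>e^{-32}$, the logarithm in the claim is bounded and we are done. Otherwise Lemma 7.1 applies, because $1/\delta\le\sqrt T$, and its $k$ is at least $\sqrt T$.

Take
$$\eta=\frac{\bar ZD}{2LD'\sqrt T},\qquad S=\Big\{v\in V:\ \varphi(v-o)\le\frac{N+k}{8T}\Big\}.$$
The distance from $e_2$ to the span of $e_1$ is $D'$. By the Hahn–Banach theorem there is an affine $L$-Lipschitz $f$ with $f(o+se_1+s'e_2)=LD's'$. Then $f(\bar v)=\bar ZD\bar x/(8\sqrt T)$.

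With $N$ ones, every choice is feasible, so $Z=0$. The regret is nonnegative, and on $E$ it is at least $\bar ZD/(128\sqrt T)$. The assumption on the algorithm gives $\Pr_0(E)\le\delta$.

With $N+k$ ones, $\mathrm{OPT}=0$. Every solution, fractional or not, has violation at least $Dk\bar x/(8T)\ge f(\bar v)/\bar Z$. Thus $Z\le\bar Z$. By Lemma 7.1, $\bar x\ge1/16$ with probability at least $1/2$. The expected violation is therefore at least $Dk/(256T)$, which has the claimed order. ∎

## A High probability bounds for Theorem 2.2

A *run* will mean Algorithm 3 with the price $p_t=\nabla\Psi(x_t)/\sigma_t$. Its target set, used in Step 3 in place of $S$, may depend on requests that arrived before it started. We use $\Psi(x)\le\|x\|_\infty^2$, and $\Psi(sx)\le s^2\Psi(x)$ for $s\in[0,1]$. The latter is Jensen's inequality.

**Lemma A.1.** *Fix $x^\circ\in K$, $y^\circ\in V$ and $\kappa\ge1$. With probability at least $1-4e^{-\kappa}$, if $y^\circ$ lies in the target of a run, then*
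$$\Psi(q_n)\le\frac{f(\bar y)-f(y^\circ)}\lambda+\Psi\Big(\frac{\sqrt n\,(x^\circ-y^\circ)}R\Big)+3\kappa.$$

*Proof.* Write $v_t^\circ-y^\circ=\xi_t+b_t+z$, where $z=x^\circ-y^\circ$ and $\xi_t$ is a martingale difference. Let $h_t=H(x_t)/\Phi(x_t)$. Lemma 6.1 gives
$$p_t\cdot(b_t+z)\le\alpha_t\big(4h_t+\Psi(b_t/s_t)+\Psi(\sqrt n\,z/R)\big).$$
By Hölder's inequality and (7), $\mathbb E\exp(\sum_t\alpha_t\Psi(b_t/s_t))\le3$. So this sum is at most $\kappa$, except with probability $3e^{-\kappa}$.

By Cauchy–Schwarz, $\|p_t\|_1^2\le4h_t/\sigma_t^2\le2\alpha_th_t$. Hoeffding's lemma gives $\mathbb E\exp\sum_t(p_t\cdot\xi_t-\|p_t\|_1^2/8)\le1$. So $\sum_tp_t\cdot\xi_t\le\kappa+\frac14\sum_t\alpha_th_t$, except with probability $e^{-\kappa}$.

Now sum the second inequality of Lemma 6.2 and use (6). The terms $\alpha_th_t$ have total coefficient $4+\frac14-6<0$. ∎

Fix $n$ and $\kappa\ge1$. Let $|\cdot|$ be the norm whose unit ball is $\{z:\Psi(\sqrt n\,z)\le\kappa\}$, and put
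$$U(r)=\max\{f(y):y\in S,\ x\in K,\ |y-x|\le r\}.$$
This function is concave and nondecreasing, and $U(0)=\mathrm{OPT}$.

**Lemma A.2.** *Let $\beta$ be a supergradient of $U$ at $r>0$, and let $I$ be a uniform $n$-subset of $[T]$. With probability at least $1-e^{-\kappa}$, all $x\in K_I$ and $y\in S$ satisfy*
$$f(y)\le U(r)+\beta\,(|y-x|+1-r).$$

*Proof.* On $K\times S$ we have $f(y)-\beta|y-x|\le U(r)-\beta r$. By the minimax theorem, a single $\theta$ with $|\theta|_*\le\beta$ satisfies
$$f(y)-\theta\cdot y+\max_{x\in K}\theta\cdot x\le U(r)-\beta r\qquad\text{for all }y\in S.$$
The unit ball of $|\cdot|$ contains the cube of radius $\sqrt{\kappa/n}$, so $\|\theta\|_1\sqrt{\kappa/n}\le\beta$. Apply Hoeffding's inequality to the numbers $\max_{v\in X_i}\theta\cdot v$. With probability at least $1-e^{-\kappa}$, it gives $\max_{x\in K_I}\theta\cdot x\le\max_{x\in K}\theta\cdot x+\beta$. Combine the two bounds and use $\theta\cdot(y-x)\le\beta|y-x|$. ∎

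**Algorithm 4.** Let $i^*=\lfloor\log_2T\rfloor$. Phase $i\le i^*$ consists of steps $2^i,\dots,\min\{2^{i+1}-1,T\}$. Serve phase 0 arbitrarily. For each $i<i^*$, with $n=2^i$ and $\kappa=\kappa_i=\log(10\cdot2^{i^*-i}/\delta)$:

1. During phase $i$, simulate a run with target $S$, $R=1$ and $\lambda=\mu/(4\kappa)$ for each $\mu\in\{2^{-k}LD:0\le k\le\lceil\log_2T\rceil\}$.
2. A simulated run *passes* if $\Psi(q_n)\le10^4\kappa$. Let $u$ be the largest $f(\bar y)$ among passing runs, or $-\infty$ if none passes.
3. Serve phase $i+1$ by a run with target $S_u$, objective zero and $R=1700$.

Each request is used in $O(\log T)$ linear optimizations. The other subproblems involve only $f$ and $S$, and include a linear optimization over $S_u$.

**Proof of the high probability bound.** Fix $i<i^*$, and let $\Delta=U(1)-\mathrm{OPT}\in[0,LD]$. For a simulated run, put $a=\max\{1,\sqrt{\Psi(q_n)/\kappa}\}$. Then $\Psi(q_n/a)\le\kappa$ and $\sigma_n\le12\sqrt n$, so the averages of that run satisfy $|\bar v-\bar y|\le12a$.

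Some deterministic $\mu$ in the grid has $\Delta/2\le\mu\le\Delta+LD/T$. Apply Lemma A.1 to its run, with a pair $(x^\circ,y^\circ)$ attaining $U(1)$:
$$0\le\Psi(q_n)\le4\kappa\Big(1+\frac{f(\bar y)-U(1)}\mu\Big).$$
Hence $f(\bar y)\ge U(1)-\mu\ge\mathrm{OPT}-LD/T$.

A supergradient of $U$ at 1 is at most $\Delta$, so Lemma A.2 gives $f(\bar y)-U(1)\le12a\Delta\le24a\mu$. Thus $\Psi(q_n)\le100a\kappa$, which forces $a\le100$. This run passes, and so $u\ge\mathrm{OPT}-LD/T$.

Every passing run has $|\bar v-\bar y|\le1200$. One application of Lemma A.2, with $r=1201$, therefore gives $u\le U(1201)$. So a fixed pair $(x^\circ,y^\circ)$ attaining $U(1201)$ has $y^\circ\in S_u$.

Phase $i+1$ has length $n'\le2n$, and $1201\sqrt2<1700$. Lemma A.1 gives $\Psi(q_{n'})\le4\kappa$ for the run that serves it. By Lemma 6.1, that run ends with
$$\|Q_{n'}\|\le O\big(2^{i/2}(\Gamma+D\sqrt{\kappa_i})\big).$$

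We used Lemmas A.1 and A.2 twice each, so the total failure probability is at most $\sum_{i<i^*}10e^{-\kappa_i}\le\delta$. Outside these failures, every $y_t$ of every serving run lies in $S_{\mathrm{OPT}-LD/T}$. Summing over the phases, the overall average satisfies
$$\operatorname{dist}\big(\bar v,\ S_{\mathrm{OPT}-LD/T}\big)\le O\Big(\frac{\Gamma+D\sqrt{\log(1/\delta)}}{\sqrt T}\Big).$$
Since $D\le\Gamma$, both regret bounds follow. ∎
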